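# Bi-quadratic portfolio selection with independent returns: disconnected frontiers and many local minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze, Ling, Qi and Zhang motivate the Standard Bi-Quadratic Optimization Problem (StBQP) by a mean-variance model for two interacting groups of $N$ and $M$ securities. With mutually independent random coefficients, the objective is separable and convex in each group. We show that second-order points can nevertheless be numerous and arbitrarily far from optimal. For $N\ge M\ge2$ and positive variances, we determine three worst-case counts up to a factor $2^{O(M)}$: the connected components of the efficient frontier, the strict local minimizers of the variance, and those of the mean-variance objective. For fixed $M$ they are $\Theta(N^{M-1})$, $\Theta(N^{M-1})$ and $\Theta(N^M)$. For $N=M$ we construct frontiers with at least $2^{N-1}$ components, and variances with at least $\binom{2N-2}{N-1}$ strict local minimizers. The minimum variance is NP-hard to compute and easy to approximate within a factor $M$. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this factor cannot be improved to $M^{1-\varepsilon}$.

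**Keywords** Bi-quadratic optimization · Standard simplex · Efficient frontier · Local minimizers · Lattice paths

## 1 Introduction

We study problems of the form

$$\min\{f_\alpha(\mathbf x,\mathbf y):=V(\mathbf x,\mathbf y)-\alpha R(\mathbf x,\mathbf y):(\mathbf x,\mathbf y)\in\Delta_N\times\Delta_M\},\tag{1.1}$$

where $\Delta_d\subset\mathbb R^d$ is the standard simplex, $\alpha\ge0$, and

$$V=\sum_{i,j}c_{ij}x_i^2y_j^2+\sum_i a_ix_i^2+\sum_j b_jy_j^2,\qquad R=\boldsymbol\mu^\top\mathbf x+\boldsymbol\nu^\top\mathbf y.\tag{1.2}$$

The variances $a_i,b_j,c_{ij}$ are non-negative. An instance is *positive* if all of them are positive.

This is the application with which Bomze, Ling, Qi and Zhang [1] introduce the StBQP. They substitute squared variables, prove that local solutions and second-order KKT points are preserved, and derive a penalty method for finding such points. Correspondences of this kind have since been proved in much greater generality [5,9,10]. They do not say how many such points there are, or how good they are.

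There are reasons to expect stronger guarantees for (1.1). The NP-hardness argument in [1] uses indefinite quadratic forms, whereas $f_\alpha$ is convex in $\mathbf x$ and in $\mathbf y$. A quadratic form on $\Delta_N$ can have about $1.49^N$ strict local minimizers [2], but these must have different supports, and in a positive instance of (1.1) at most $NM$ supports occur. For $M=1$, a positive instance is a Markowitz problem with one local minimizer and a connected efficient frontier.

We show that this expectation fails, and by how much. Let $N\ge M\ge2$. Over all positive instances, denote by

- $K(N,M)$ the largest number of connected components of the efficient frontier;
- $L_0(N,M)$ the largest number of strict local minimizers of $V$;
- $L(N,M)$ the largest number of strict local minimizers of $f_\alpha$, for any $\alpha\ge 0$.

With $\Lambda:=\binom{N+M-2}{M-1}$, we prove

$$\Big\lfloor \tfrac{N+M-2}{M-1}\Big\rfloor^{M-1}\le K(N,M)\le4^{M-1}\Lambda,\tag{1.3}$$

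$$\Lambda\le L_0(N,M)\le4^{M-1}\Lambda,\tag{1.4}$$

$$4^{-M-4}\binom{N+M}{M}\le L(N,M)\le4^{M-1}\binom{N+M}{M}.\tag{1.5}$$

The estimate $\binom nk\le(en/k)^k$ shows that the left side of (1.3) is at least $5^{1-M}\Lambda$. So each pair of bounds agrees up to a factor $2^{O(M)}$, uniformly in $N$. For $N=M$ we do not determine the exact exponential rates. Our estimates place the base between 2 and 9 for $K$, and between 4 and 9 for $L_0$.

To our knowledge these counts have not been studied for (1.1). Disconnected frontiers are familiar under cardinality constraints [4], but here the feasible set is convex. The number $\Lambda$ is the degree of the Segre variety, and it is folklore that a sum of squares of bilinear forms can have $\Lambda$ isolated zeros. In portfolio terms, such examples use correlated coefficients with a singular covariance tensor. By (1.4), the same number of local minimizers occurs with no correlation at all.

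Section 2 derives the model and Sect. 3 proves the upper bounds. The lower bounds in (1.4), (1.5) and (1.3) are proved in Sects. 4, 5 and 6, respectively. Section 7 treats approximation and the consequences for the method of [1].

We write $t_+=\max\{t,0\}$ and $\mathbf e_j$ for the $j$th unit vector. Open sets and boundaries in $\Delta_N\times\Delta_M$ refer to the relative topology.

## 2 Motivation: two interacting groups of securities

In [1, Sect. 2], security $i$ of the first group returns $\xi_i^0+\sum_j\xi_{ij}y_j$, and security $j$ of the second group returns $\gamma_j^0+\sum_i\gamma_{ji}x_i$. The means of $\xi_i^0$ and $\gamma_j^0$ are $\mu_i$ and $\nu_j$, and the other coefficients have mean zero. We scale both budgets to one.

If all coefficients are mutually independent, the total return has mean $R$ and variance $V$ as in (1.2), with

$$a_i=\operatorname{Var}\xi_i^0,\qquad b_j=\operatorname{Var}\gamma_j^0,\qquad c_{ij}=\operatorname{Var}\xi_{ij}+\operatorname{Var}\gamma_{ji}.$$

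Every instance of (1.1) arises in this way. The independence assumption of [1] could also be read as allowing correlation within each of the four families. Our lower bounds hold under either reading, while our upper bounds use mutual independence.

A portfolio is *efficient* if no other has mean at least as large and variance at least as small, with one inequality strict. The *efficient frontier* is the set of pairs $(R,V)$ of efficient portfolios. For $\alpha>0$, every global solution of (1.1) is efficient.

## 3 Optimality conditions and upper bounds

Call a non-empty open set $U\subseteq\Delta_N\times\Delta_M$ a *trap* for a continuous function $f$ if all minimizers of $f$ over $\overline U$ lie in $U$. A trap contains a local minimizer, and it remains a trap under sufficiently small uniform perturbations of $f$. Conversely, finitely many strict local minimizers lie in disjoint traps, namely small balls.

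**Lemma 3.1** *If $f_\alpha$ has $Q$ disjoint traps, then an arbitrarily small change of the variances gives a positive instance with at least $Q$ strict local minimizers.*

*Proof* First increase all variances slightly. For each trap $U$, the value $\min_{\overline U}f_\alpha$ is a concave function of $(\mathbf a,\mathbf b)$, so it is differentiable almost everywhere. Move $(\mathbf a,\mathbf b)$ slightly to a point where all $Q$ functions are differentiable. At every minimizer over $\overline U$, the vector $(x_1^2,\dots,x_N^2,y_1^2,\dots,y_M^2)$ then equals the gradient. Hence this minimizer is unique. □

We use the multihomogeneous Bézout theorem [13]: $k+l$ polynomial equations on $\mathbb C^k\times\mathbb C^l$, of bidegrees at most $(d_i,e_i)$, have no more nonsingular solutions than the coefficient of $s^kt^l$ in $\prod_i(d_is+e_it)$. For the product $(s+2t)^k(2s+t)^l$, this coefficient is

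$$D(k,l):=\sum_r4^r\binom kr\binom lr\le\min\Big\{3^{k+l},\ 4^{\min\{k,l\}}\binom{k+l}{l}\Big\}.$$

**Theorem 3.1** *For a positive instance, $f_\alpha$ has at most $4^{M-1}\binom{N+M}{M}$ disjoint traps. If $\alpha\ge0$ is sufficiently small, it has at most $D(N-1,M-1)$.*

*Proof* Fix finitely many disjoint traps and put $(\mathbf p,\mathbf q)=\alpha(\boldsymbol\mu,\boldsymbol\nu)$. By Sard's theorem, an arbitrarily small change of $(\mathbf p,\mathbf q)$ makes all critical points on the relative interior of every face nondegenerate. The traps survive this change.

On a face $\Delta_{k+1}\times\Delta_{l+1}$, the objective has bidegree at most $(2,2)$ in affine coordinates. Its critical points satisfy $k$ equations of bidegree at most $(1,2)$ and $l$ of bidegree at most $(2,1)$. So the relative interior of this face contains at most $D(k,l)$ local minimizers.

Put $d_i(\mathbf y)=a_i+\sum_jc_{ij}y_j^2$. The KKT conditions in $\mathbf x$ state that, for some $\lambda$,

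$$2d_i(\mathbf y)x_i=(p_i+\lambda)_+\qquad(i=1,\dots,N).\tag{3.6}$$

This is the usual cut-off rule, cf. [6]: the support of $\mathbf x$ is an upper level set of $\mathbf p$. Thus at most one support of each size occurs, and likewise for $\mathbf y$. The number of traps is therefore at most

$$\sum_{k<N}\sum_{l<M}D(k,l)=\sum_{r<M}4^r\binom N{r+1}\binom M{r+1}\le4^{M-1}\binom{N+M}{M}.$$

Some $x_h$ is at least $1/N$. If also $x_i=0$, then (3.6) gives $p_h-p_i\ge2a_h/N$. For small $(\mathbf p,\mathbf q)$ this is impossible, and the same holds for $\mathbf y$. Then only full supports occur, which proves the second claim. □

**Theorem 3.2** *The efficient frontier of a positive instance has at most $D(N-1,M-1)$ connected components.*

*Proof* Let $v(r)$ be the least variance of a portfolio with mean $r$. It is continuous on the interval of attainable means, because parallel slices of a polytope vary continuously. The frontier is the graph of $v$ over

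$$J=\{r:v(r')>v(r)\text{ for all attainable }r'>r\}.$$

If it has at least $Q$ components, choose $r_1<s_1<r_2<\dots<s_{Q-1}<r_Q$ with $r_k\in J$ and $s_k\notin J$.

Put $t_0=r_1$, and for $k\ge1$ let $t_k$ be the largest minimizer of $v$ on $\{r\ge s_k\}$. Since $s_k\notin J$ and $r_{k+1}\in J$, we have $s_k<t_k\le r_{k+1}$. Moreover,

$$v(t_k)\le v(s_k)\quad(k\ge1),\qquad v(t_k)<v(s_{k+1})\quad(k\le Q-2).$$

For small $\alpha>0$, both inequalities are strict for the function $v(r)-\alpha r$. With $s_0=-\infty$ and $s_Q=\infty$, the $Q$ sets $\{s_k<R<s_{k+1}\}$ are then disjoint traps for $f_\alpha$. Now apply Theorem 3.1. □

These two theorems give the upper bounds in (1.3)–(1.5).

## 4 Local minimizers of the variance: a lattice path construction

We add securities whose holdings lie on widely separated scales. Each way of interleaving the scales of the two groups will give a trap. The separation of scales is in the spirit of Viro's method for polynomial systems [15], and the same paths index the staircase triangulation of a product of simplices.

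**Theorem 4.1** *Suppose that an objective $f$ of the form (1.1) on $\Delta_n\times\Delta_m$ has $Q$ disjoint traps. Then, for all $k,l\ge0$, some objective of this form on $\Delta_{n+k}\times\Delta_{m+l}$ has $Q\binom{k+l}{l}$ disjoint traps. If $n=m=1$ and $f=x_1^2y_1^2$, the new objective needs no linear term.*

*Proof* Denote the new holdings by $\boldsymbol\xi\in\mathbb R_+^k$ and $\boldsymbol\eta\in\mathbb R_+^l$, with sums $X$ and $Y$. Where $X,Y<1$, write a portfolio as

$$\big(((1-X)\mathbf x,\boldsymbol\xi),\ ((1-Y)\mathbf y,\boldsymbol\eta)\big),\qquad(\mathbf x,\mathbf y)\in\Delta_n\times\Delta_m.$$

Put $g=f((1-X)\mathbf x,(1-Y)\mathbf y)-\gamma(X+Y)$. Choose $\gamma\ge0$ so that $-\partial g/\partial X$ and $-\partial g/\partial Y$ are positive whenever $X,Y\le\frac12$. By compactness, they then lie in an interval $[g_1,g_2]$ with $g_1>0$. For $f=x_1^2y_1^2$ we may take $\gamma=0$.

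Let $\Omega$ be large and $\Omega_s=\Omega^{16^s}$. With the convention $\xi_0=\eta_0=1$, define

$$\tilde f=g+\sum_{(i,j)\ne(0,0)}\Omega_{i+j}\,\xi_i^2\eta_j^2,\tag{4.7}$$

where $0\le i\le k$ and $0\le j\le l$. This objective has the form (1.1).

Consider a lattice path from $(0,0)$ to $(k,l)$ with steps $(1,0)$ and $(0,1)$, numbered $1,\dots,k+l$. Assign to $\xi_i$ the step at which the first coordinate becomes $i$, and to $\eta_j$ the step at which the second becomes $j$. Let $\mathcal B$ be the open box in which the variable of step $s$ ranges over

$$I_s=(\Omega_s^{-2},\ \Omega_s^{-1/2}).$$

The intervals $I_s$ are disjoint, so different paths give disjoint boxes. For large $\Omega$ we have $X,Y\le\frac12$ on all boxes.

We estimate the partial derivative

$$\frac{\partial\tilde f}{\partial\xi_i}=2\xi_iH_i+\frac{\partial g}{\partial X},\qquad H_i=\sum_{h=0}^l\Omega_{i+h}\eta_h^2,$$

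on $\overline{\mathcal B}$. Let the step of $\xi_i$ end at $(i,j)$, so that its number is $s=i+j$.

- Each term of $H_i$ with $h\le j$ is at most $\Omega_s$.
- If $h>j$, the step of $\eta_h$ has number at least $i+h$, so the term is at most 1.
- Either $j=0$ or the step of $\eta_j$ precedes step $s$. So the term with $h=j$ is at least $\Omega_s\Omega_{s-1}^{-4}=\Omega_s^{3/4}$.

Hence $\Omega_s^{3/4}\le H_i\le(l+1)\Omega_s$. At the lower end of $I_s$ this gives $\xi_iH_i\le(l+1)/\Omega$, and at the upper end $\xi_iH_i\ge\Omega$. For large $\Omega$, the derivative is thus negative at the lower end and positive at the upper end. The same holds for each $\eta_j$.

Now let $U$ be one of the given traps. By these signs, no minimizer of $\tilde f$ on $\overline U\times\overline{\mathcal B}$ lies in $\overline U\times\partial\mathcal B$. As $\Omega\to\infty$, we have $\tilde f\ge f(\mathbf x,\mathbf y)-o(1)$ uniformly on $\overline U\times\overline{\mathcal B}$. At the lower corner of the box, $\xi_i^2H_i\le(l+1)\Omega^{-3}$, and similarly for $\eta_j$. So $\tilde f=f(\mathbf x,\mathbf y)+o(1)$ there. Since $U$ is a trap, no minimizer lies in $\partial U\times\overline{\mathcal B}$ either. Thus every $U\times\mathcal B$ is a trap. □

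Taking $f=x_1^2y_1^2$, $k=N-1$ and $l=M-1$, and applying Lemma 3.1, we obtain

**Corollary 4.1** *$L_0(N,M)\ge\binom{N+M-2}{M-1}$.*

By (3.6), all these local minimizers have full support. The coefficients in (4.7) are doubly exponential in $N+M$.

## 5 Local minimizers of the mean-variance objective

The return term can raise the count by another factor of order $N$. To see this, we make the cut-off level in (3.6) cross $k$ thresholds $k$ times each.

**Theorem 5.1** *For every $k\ge1$, some objective (1.1) on $\Delta_{9k+4}\times\Delta_2$ has $k^2$ disjoint traps.*

*Proof* Take $\alpha=2$, $\mathbf b=\boldsymbol\nu=\mathbf 0$ and $\mathbf y=\frac12(1+u,1-u)$. Write $d_i(u)>0$ for the coefficient of $x_i^2$. Convex duality gives

$$\varphi(u):=\min_{\mathbf x}f_2=\max_\lambda\Phi(\lambda,u),\qquad\Phi=2\lambda-\sum_i\frac{(\lambda+\mu_i)_+^2}{d_i(u)}.\tag{5.8}$$

Throughout the proof, $k$ is fixed and $\rho>0$ tends to zero.

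*Step 1: prescribing Taylor coefficients.* For $|\zeta|<1$, every positive multiple of

$$1-2\zeta u+u^2=2(1-\zeta)y_1^2+2(1+\zeta)y_2^2$$

is an admissible $d_i$. The reciprocal of this quadratic is $\sum_rU_r(\zeta)u^r$, where $U_r$ are the Chebyshev polynomials of the second kind.

Put $n=4k+2$. Gauss quadrature [16] supplies nodes $\zeta_1,\dots,\zeta_n\in(-1,1)$ and weights $w_l>0$ with $\sum_lw_lU_r(\zeta_l)U_s(\zeta_l)=\delta_{rs}$ for $r,s<n$. Hence

$$\sum_{l=1}^n\frac{w_l\sum_{r<n}g_rU_r(\zeta_l)}{1-2\zeta_lu+u^2}=\sum_{r<n}g_ru^r+O(|u|^n),\tag{5.9}$$

uniformly for bounded $(g_r)$ and $|u|\le\frac12$. If $(g_r)$ is close to a given positive multiple of $(1,0,\dots,0)$, all numerators are positive. The left side is then $\sum1/d_i$ for a family of $n$ securities.

*Step 2: the instance.* Let $h=\rho^{2k}$ and $\Gamma(z)=z(z+1)(2z+1)/6$. With $T_k$ the Chebyshev polynomial of the first kind, define functions of $u$ by

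$$Z=\tfrac k2\big(1+T_k(u/\rho)\big),\qquad\hat\lambda=1+hZ,\qquad\hat v=\tfrac12+\rho h^2\Gamma(Z),$$

$$G=\frac{1-\hat\lambda+\hat v}{\hat\lambda},\qquad H=\frac{\hat\lambda-\hat v}{\hat\lambda+1}.$$

Comparing values and derivatives at $\lambda=\hat\lambda$ shows that

$$2\lambda-\lambda^2G-(\lambda+1)^2H=\hat v-(G+H)(\lambda-\hat\lambda)^2.\tag{5.10}$$

On the complex disc $|u|\le1$ we have $Z=O(\rho^{-k})$. So $G$ and $H$ are holomorphic there and tend uniformly to $\frac12$ and $\frac14$. By Cauchy's estimates and (5.9), there are two families of $n$ securities whose sums $\sum1/d_i$ equal $G+O(\rho^n)$ and $H+O(\rho^n)$ for $|u|\le\rho$. Give the first family mean 0 and the second mean 1.

Add $k$ securities with $d_i=1/\rho$ and means $-(1+hl)$, $l=0,\dots,k-1$. This makes $2n+k=9k+4$ securities. A common shift would make all means positive without changing the traps.

*Step 3: the reduced objective.* For real $|u|\le\rho$ we have $Z\in[0,k]$. Put $\lambda=1+hz$ and $S(z)=\sum_{l<k}(z-l)_+^2$. Since $\rho^n=\rho^2h^2$, identity (5.10) gives, uniformly for $|z-Z|\le1$,

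$$\frac{\Phi-\frac12}{\rho h^2}=\Gamma(Z)-S(z)-\frac{G+H}{\rho}(z-Z)^2+O(\rho).$$

For small $\rho$, the values at $z=Z\pm1$ are below the value at $z=Z$. As $\Phi$ is concave in $\lambda$, its maximum is attained between them. Since $S$ is Lipschitz on $[-1,k+1]$ and $G+H\ge\frac12$, it follows that

$$\frac{\varphi(u)-\frac12}{\rho h^2}=\Gamma(Z)-S(Z)+O(\rho).\tag{5.11}$$

From $\Gamma(z)-\Gamma(z-1)=z^2$ we get $\Gamma(z)-S(z)=\Gamma(z-j)$ on $[j-1,j]$, for $j=1,\dots,k$. This is negative on $(j-\frac12,j)$ and zero at both ends of that interval.

As $u/\rho$ runs through $[-1,1]$, the function $Z$ sweeps $[0,k]$ monotonically $k$ times. So there are $k^2$ disjoint open intervals of $u/\rho$, independent of $\rho$, on which the main term of (5.11) is negative and at whose ends it vanishes. For small $\rho$, their products with $\Delta_{9k+4}$ are traps. □

**Corollary 5.1** *For $N\ge M\ge2$, we have $L(N,M)\ge4^{-M-4}\binom{N+M}{M}$.*

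*Proof* If $N\ge50$, take $k=\lfloor(N-8)/18\rfloor$. Then $k\ge N/36$ and $9k+4\le N/2$. Extend the instance of Theorem 5.1 by Theorem 4.1, and apply Lemma 3.1. This gives

$$L(N,M)\ge\Big(\frac N{36}\Big)^2\frac{(N/2)^{M-2}}{(M-2)!}\ge\frac{(N/2)^M}{162\,M!}\ge\frac{4^{-M}}{162}\binom{N+M}{M}.$$

If $N<50$, Corollary 4.1 gives $L(N,M)\ge\Lambda\ge\frac M{4N}\binom{N+M}M\ge\frac1{100}\binom{N+M}M$. □

## 6 Disconnected efficient frontiers

The local minimizers constructed so far need not be efficient. For the frontier we start from minimizers with exactly equal values. The following lemma rests on the classical phase argument behind the Hermite–Biehler theorem.

**Lemma 6.1** *Let $t_0,\dots,t_k>0$ be distinct. There are $b,r_i,w_i>0$ and $C\in\mathbb R$ such that*

$$F(\boldsymbol\xi,\eta)=\sum_{i=1}^k\Big(\frac{r_i+\eta^2}{w_i}\,\xi_i^2-2\xi_i\Big)+b\eta^2-2\eta+C$$

*is non-negative and coercive, and has exactly $k+1$ zeros. The zeros have positive coordinates, with $\eta=t_0,\dots,t_k$.*

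*Proof* Put $\Pi(\eta)=\prod_l(t_l-\eta)$ and write $\Pi(\eta)^2=A(\eta^2)-2\eta B(\eta^2)$. Then $A$ is monic of degree $k+1$, and $B$ has degree $k$ and leading coefficient $\sum_lt_l$.

The function $\theta(\omega)=\sum_l\arctan(\omega/t_l)$ increases from 0 to $(k+1)\pi/2$ on $(0,\infty)$. Substituting $\eta=\mathrm i\omega$ gives

$$A(-\omega^2)=|\Pi(\mathrm i\omega)|^2\cos2\theta,\qquad2\omega B(-\omega^2)=|\Pi(\mathrm i\omega)|^2\sin2\theta.$$

Define $\omega_i$ by $\theta(\omega_i)=i\pi/2$ for $i=1,\dots,k$, and put $r_i=\omega_i^2$. The numbers $-r_i$ are then all the zeros of $B$. Since $(A/B)(-\omega^2)=2\omega\cot2\theta$, the residue of $A/B$ at $-r_i$ is $-w_i$, where $w_i=2\omega_i^2/\theta'(\omega_i)>0$. Thus

$$\frac{A(z)}{B(z)}=bz+C-\sum_i\frac{w_i}{z+r_i},\qquad b=\Big(\sum_lt_l\Big)^{-1}.$$

Completing squares yields

$$F=\sum_i\frac{r_i+\eta^2}{w_i}\Big(\xi_i-\frac{w_i}{r_i+\eta^2}\Big)^2+\frac{\Pi(\eta)^2}{B(\eta^2)}.$$

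As $B>0$ on $[0,\infty)$, all claims follow. □

We now break the ties along a parabola, a familiar device for producing many breakpoints in parametric programming; see [3] for early exponential examples in that setting.

**Theorem 6.1** *Let $k_1,\dots,k_{M-1}$ be positive integers with sum $N-1$, and let $Q=\prod_j(k_j+1)$. There is a positive instance whose efficient frontier has at least $Q$ components, each containing the image of a global solution of (1.1) for some $\alpha>0$.*

*Proof* For each $j$, apply Lemma 6.1 to the numbers

$$1+l\prod_{h<j}(k_h+1),\qquad l=0,\dots,k_j.$$

Let $F(\boldsymbol\xi,\boldsymbol\eta)$ be the sum of the resulting functions, taken in separate variables, and put $X=\sum\xi_i$ and $Y=\sum\eta_j$. By uniqueness of mixed-radix expansions, $F$ has exactly one zero $\mathbf z_\beta$ with $Y=\beta$ for each $\beta\in\{M-1,\dots,M+Q-2\}$, and no others.

For small $\varepsilon>0$, use the coordinates

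$$\mathbf x=(1-\varepsilon^2X,\ \varepsilon^2\boldsymbol\xi),\qquad\mathbf y=(1-\varepsilon Y,\ \varepsilon\boldsymbol\eta).$$

All $\mathbf z_\beta$ are then feasible. Let $V$ be $\varepsilon^{-2}x_1^2+\varepsilon^{-1}y_1^2$ plus the terms of $F$ of degree two and four, and let $R=y_2+\dots+y_M$. These functions have the form (1.2), and for a constant $V_0$,

$$V=V_0+F+\varepsilon Y^2+\varepsilon^2X^2,\qquad R=\varepsilon Y.\tag{6.12}$$

For small $\varepsilon$, two strict inequalities hold for every $\beta$.

(a) *$f_{2\beta}(\mathbf z_\beta)$ is less than the minimum of $f_{2\beta}$ on $\{|Y-\beta|\ge\frac12\}$.* Up to a constant, $f_{2\beta}=F+\varepsilon(Y-\beta)^2+\varepsilon^2X^2$. This is $O(\varepsilon^2)$ at $\mathbf z_\beta$ and at least $\varepsilon/4$ on that set.

(b) *$V(\mathbf z_\beta)$ is less than the minimum of $V$ on $\{Y=\beta-\frac12\}$.* We have $V(\mathbf z_\beta)=V_0+O(\varepsilon)$. By coercivity, $F$ has a positive lower bound on $\{Y=\beta-\frac12\}$ that does not depend on $\varepsilon$.

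Both inequalities persist when all variances are increased slightly, so we may take the instance positive. By (a), the global solutions for $\alpha=2\beta$ are efficient portfolios with $|Y-\beta|<\frac12$. By (b), no portfolio with $Y=\beta-\frac12$ is efficient. Hence different $\beta$ give different components. □

Choosing the $k_j$ as equal as possible proves the lower bound in (1.3). In particular, $K(N,N)\ge2^{N-1}$.

## 7 Algorithmic aspects

By [1, Theorems 5.1 and 5.3], every local minimizer constructed above gives a local minimizer and a second-order KKT point of the bi-quartic formulation. Such a point carries no multiplicative guarantee on the variance, even in the smallest case.

*Example 1* Let $N=M=2$, $a_i=b_j=c_{11}=1$, $c_{22}=\tau>0$ and $c_{12}=c_{21}=16(\tau+3)$. On the boundary of $U=\{x_2,y_2>\frac12\}$ we have $V\ge\tau+3$, while $V(\mathbf e_2,\mathbf e_2)=\tau+2$. So $U$ is a trap. Since $V\ge\tau/16$ on $U$ and $V(\mathbf e_1,\mathbf e_1)=3$, some local minimum is at least $\tau/48$ times the global one.

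It remains to ask what any polynomial-time method can guarantee. The approximation scheme for StBQPs in [11] measures error against the range of the objective, which may greatly exceed the minimum variance. For multiplicative error we use the maximum edge biclique problem: in a bipartite graph with $n$ vertices, find a complete bipartite subgraph with the most edges. Other continuous formulations of this problem appear in [7,8].

The biclique problem is NP-hard [14]. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, it has no polynomial-time $n^{1-\varepsilon}$-approximation for any $\varepsilon>0$ [12].

**Theorem 7.1** *Consider the minimization of $V$ for positive rational instances with $N\ge M$.*

(a) *A portfolio within a factor $M$ of the optimum can be found in polynomial time.*

(b) *Computing the optimum is NP-hard.*

(c) *Under the two hypotheses above, no polynomial-time algorithm achieves a factor $M^{1-\varepsilon}$ for any fixed $\varepsilon>0$, even when $N=M$.*

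*Proof* For any portfolio, $1/M\le\|\mathbf y\|^2\le1$ implies

$$\sum_j\frac{y_j^2}{\|\mathbf y\|^2}V(\mathbf x,\mathbf e_j)\le M\,V(\mathbf x,\mathbf y).$$

The minimizer of $V(\cdot,\mathbf e_j)$ has $x_i$ proportional to $1/(a_i+c_{ij})$. Taking the best of these $M$ portfolios proves (a).

Given a bipartite graph with $n$ vertices and at least one edge, pad both sides to $N=M=n$ vertices. Let $\beta\le N^2$ be the largest number of edges in a biclique, and put $\vartheta=1/(6N^2)$. Take $a_i=b_j=\vartheta/N^2$. Let $c_{ij}=1$ on edges and $c_{ij}=3(N/\vartheta)^4$ otherwise. Uniform weights on an optimal biclique give $\min V\le(1+2\vartheta)/\beta$.

Conversely, suppose that $V(\mathbf x,\mathbf y)\le2$. Put $I=\{i:x_i\ge\vartheta/N\}$ and $J=\{j:y_j\ge\vartheta/N\}$. A non-edge in $I\times J$ would force $V\ge3$, so $I\times J$ is a biclique. Each of $I$ and $J$ carries mass at least $1-\vartheta$, and Cauchy–Schwarz gives

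$$V(\mathbf x,\mathbf y)\ge\frac{(1-\vartheta)^4}{|I||J|}.\tag{7.13}$$

Thus $(1-4\vartheta)/\beta\le\min V\le(1+2\vartheta)/\beta$. These intervals are disjoint for $\beta=1,\dots,N^2$, which proves (b).

Finally, a $\kappa$-approximate portfolio may be assumed to have $V\le2$, since a single edge achieves this. By (7.13) it yields a biclique with at least $\beta/(2\kappa)$ edges. This proves (c). □
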